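# Is there a universal bootstrap for robust regression in high dimension?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the residual bootstrap for robust regression when $p/n$ stays away from zero. El Karoui and Purdom showed that the standard methods fail in this regime, and suggested that it may be difficult to repair them without a model for the design. We construct a residual bootstrap that uses no model for either the design or the errors.

The design is fixed. We ask only that deleting a small fraction of its rows inflates least-squares standard errors by a bounded factor, a condition compatible with every limit $p/n\to\kappa<1$. We prove that every error distribution can then be estimated consistently, with no assumption on moments, smoothness or symmetry.

Resampling from the estimate reproduces the sampling distribution of every strictly convex Lipschitz M-estimator, for all but a vanishing fraction of the coordinates of a well-conditioned design. For Huber and $L_1$ regression with elliptical designs, it does so for any pre-specified contrast, conditionally on the design. The resulting confidence intervals are asymptotically exact whenever the errors have finite Fisher information, which includes Cauchy errors.

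## 1 Introduction

The bootstrap is useful because one recipe serves many problems. Consider the linear model and the estimator
$$
y_i=X_i'\beta+\epsilon_i,\quad 1\le i\le n,\qquad \hat\beta=\operatorname*{argmin}_{b\in\mathbb R^p}\sum_{i=1}^n\rho(y_i-X_i'b),
$$
where the $\epsilon_i$ are i.i.d. with law $G$ and $\rho$ is convex. The residual bootstrap estimates $G$ by some $\hat G$, draws $\epsilon_i^*$ from $\hat G$, and computes $\hat\beta^*$ from $y^*=X\hat\beta+\epsilon^*$.

El Karoui and Purdom [8] showed that the residuals give a poor $\hat G$ when $p/n\to\kappa\in(0,1)$. They proposed instead to deconvolve, or to rescale, the leave-one-out predicted errors. Neither proposal was proved consistent, and both require a finite error variance. The deconvolution also requires a model for the design: the version built for Gaussian designs failed in their elliptical simulations. This left open whether a general-purpose bootstrap for robust regression exists in high dimension.

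**The high-dimensional setting: a fixed design and arbitrary errors.** Let $V\subset\mathbb R^n$ be spanned by the columns of $X$ and the constant vector. Our design assumption is that, for a fixed $\delta\in(0,1/2]$,
$$
\|v_{S^c}\|\ge\delta\|v\|\qquad\text{for all } v\in V\text{ and all sets of rows }S\text{ with }|S|\le\delta n. \tag{R}
$$
Equivalently, in the model with an intercept, deleting $\delta n$ observations multiplies the least-squares standard error of any contrast by at most $1/\delta$. This is a natural condition for robust regression, which aims to withstand the loss of a few observations. In geometry it describes the almost Euclidean subspaces of Kashin [14].

**Defining success.** As in [8], we want the bootstrap law of $v'(\hat\beta^*-\hat\beta)$ to match the law of $v'(\hat\beta-\beta)$ on the scale of the standard error. We also want confidence intervals with the nominal coverage. Both requirements are conditional on $X$.

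### 1.1 Organization and main results of the paper

In Section 2 we construct $\hat G$. Theorem 1 shows that it is consistent for every $G$ and every design satisfying (R). We also show that (R) holds for broad classes of designs at every $\kappa<1$, and that it cannot simply be dropped, however small $\kappa$ is.

In Section 3 we turn to the bootstrap. Theorem 2 treats fixed designs. Theorem 3 treats a single pre-specified contrast, including Huber and $L_1$ regression under the elliptical designs of [8]. All proofs are in the Appendix.

### 1.2 Background: the bootstrap in high-dimensional regression

Bickel and Freedman [4] and Mammen [18] justified the residual bootstrap in regimes where $p/n\to0$. Bickel and Freedman also showed that it fails when $\kappa>0$. Clarté et al. [7] computed the errors of the standard resampling schemes for regularized estimators with Gaussian designs. Liang and Ma [17] obtained variance consistency for least squares from a learned generative model, assuming a strongly log-concave design, Gaussian noise and an accurate score estimate.

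For robust losses, Bellec, Shen and Zhang [3] and Bellec and Koriyama [2] estimate standard errors and risk directly, for Gaussian designs and sufficiently smooth losses. Lei, Bickel and El Karoui [16] proved asymptotic normality for certain fixed designs, with strongly convex losses and sub-Gaussian errors. They left general variance estimation open. Our approach needs neither a variance formula nor a normal limit.

### 1.3 Background: estimating the error distribution

In high dimension, the distribution of the residuals depends strongly on the loss used to fit the model [19]. Low-order cumulants of $G$ can nevertheless be recovered from least-squares residuals [1, 20]. In the related problem of estimating the prior of regression coefficients, consistency has been obtained by likelihood methods for bounded priors [9] and by the method of moments [10].

These techniques do not reach the heavy tails for which robust regression was designed. With Cauchy errors and a Gaussian design, a typical least-squares residual diverges. Robust residuals stay bounded in probability, but for a general fixed design we have no formula relating their law to $G$.

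### 1.4 Notations and default conventions

A *loss* is a convex Lipschitz function with $\rho(x)\to\infty$ as $|x|\to\infty$. The loss $\mathrm{Huber}_L$ equals $x^2/2$ for $|x|\le L$ and $L|x|-L^2/2$ otherwise. In Section 3, $X$ has full column rank, and ties in the definition of $\hat\beta$ are broken by the smallest residual sum of squares.

A law $G$ is *centered* if $\int\arctan x\,dG(x)=0$. Every law has exactly one centered translate, and we always take the error law to be centered. This is automatic for symmetric errors. In a model with an intercept, it only serves to define the intercept.

We write $\Rightarrow$ for weak convergence and $d_{\mathrm L}$ for the Lévy distance. $M$ is the orthogonal projection onto $V^\perp$. Unmarked norms are Euclidean or operator norms, and scalar functions act on vectors coordinatewise.

## 2 Estimating the error distribution

### 2.1 The procedure

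We choose $\hat G$ so that data simulated from it, on the actual design, reproduce two sets of observed statistics. This is the principle of indirect inference [11]. The difficulty is to find statistics that identify $G$.

**First set: predicted errors from a tilted fit.** Hold out the rows $A=\{1,\dots,\lfloor\delta n/8\rfloor\}$. For $j\notin A$, independently draw $\omega_j$ uniformly from $[-1,1]$ with probability $\alpha_0=\delta^4/32$, and set $\omega_j=0$ otherwise. With $h(x)=\sqrt{1+x^2}$, compute
$$
w(y)=\operatorname*{argmin}_{v\in V}\sum_{j\notin A}\big[h(y_j-v_j)+\omega_jv_j\big],\qquad e_i=y_i-w_i(y),\quad i\in A. \tag{1}
$$
On the exponentially rare event $\|\omega\|\ge\delta^2\sqrt n/2$, omit the terms $\omega_jv_j$.

**Second set: optimal values of perturbed Huber fits.** Fix a smooth compactly supported function $\chi$ equal to one near zero. For positive integers $k,N,L$, let $f$ be a rational multiple of $x^k\chi(x/N)$ that is supported in $(-L,L)$ and satisfies $|f''|\le1/2$. Define
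$$
\Phi_{L,f}(z)=\min_{v\in V}\sum_i(\mathrm{Huber}_L+f)(z_i-v_i)-\min_{v\in V}\sum_i\mathrm{Huber}_L(z_i-v_i). \tag{2}
$$
Both problems are convex. Draw $\zeta\sim\mathcal N(0,I_n)$. Enumerate the statistics $n^{-1}\Phi_{L,f}(\zeta+y/K)$, over all such $(L,f)$ and all positive integers $K$, as $\Psi_1,\Psi_2,\dots$, in an order that does not depend on $n$.

**The estimate.** The statistics $e_i$ and $\Psi_m$ are unchanged when an element of $V$ is added to $y$. Their laws under a candidate error law $Q$ can therefore be simulated without knowing $\beta$. Put $\varphi_i^Q(t)=\mathbf E_Q\exp(\mathrm ite_i)$, and let $\|\cdot\|_*$ be the $L^2$ norm in $t$ for the standard normal measure. Fix a weakly dense sequence of centered laws. Among its first $\lfloor\sqrt n\rfloor$ terms, let $\hat G$ minimize
$$
\mathcal C(Q)=\frac1{|A|}\sum_{i\in A}\big\|\exp(\mathrm ite_i)-\varphi_i^Q(t)\big\|_*^2+\sum_{m\le n}2^{-m}\min\big(1,|\Psi_m-\mathbf E_Q\Psi_m|\big). \tag{3}
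$$

### 2.2 Theoretical results

**Theorem 1.** *Fix $\delta\in(0,1/2]$. For every tight family $\mathcal G$ of centered laws and every $\eta>0$,*
$$
\sup_{X,\ \beta,\ G\in\mathcal G}\ \mathbf P\big(d_{\mathrm L}(\hat G,G)>\eta\big)\longrightarrow0,
$$
*where $X$ ranges over all designs with $n$ rows that satisfy (R). In particular, $\hat G$ is consistent for every centered $G$.*

**Why the statistics identify $G$.** Suppose that $G$ and $Q$ give the statistics the same asymptotic behavior. In (1), deleting observation $j$ has the same effect as changing $\omega_j$. From this we show that the error of the tilted fit satisfies a Poincaré inequality, whatever the error law. Matching the first set of statistics then gives
$$
G*\nu=Q*\nu'
$$
for two unknown laws $\nu,\nu'$ with exponential tails.

Moments thus become available even though $G$ may have none. After aligning the means, suppose that $\nu$ and $\nu'$ first differ in their $k$-th moment. We show that one of the statistics (2) then detects a difference of order $K^{-k}$ between $G$ and $Q$. Hence $\nu=\nu'$, and this common factor can be cancelled.

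The use of predicted errors comes from [8]. Trading an observation for a shift of a random linear term is the idea behind objective perturbation in differential privacy [6].

### 2.3 The role of the design

**Proposition 1.** *Suppose that the rows $X_i$ are independent, that $X_i'b$ has a density bounded by $C$ for every unit vector $b$, and that $\mathbf P(\|X\|\le C\sqrt n)\to1$. Suppose also that $\limsup p/n<1$. Then for all small enough $\delta$, with probability tending to one, (R) holds and the condition number of $X$ is at most $1/\delta$.*

This covers i.i.d. mean-zero entries with a bounded density and four moments [21, 23]. It also covers any deterministic matrix of norm $O(\sqrt n)$ plus Gaussian noise of arbitrarily small fixed variance. The procedure does not need to know which case applies.

Theorem 1 may be applied to any growing subset of rows chosen from $X$ alone, so rows of extreme leverage can be discarded when computing $\hat G$. Some condition on the design is unavoidable, however.

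**Proposition 2.** *For every integer $m\ge2$, consider the one-way layout with groups of size $m$, so that $p/n=1/m$. There are two symmetric error densities such that no estimator of $G$ is consistent at both, uniformly in $\beta$.*

The example exploits gaps in the characteristic function, the classical obstruction excluded in Kotlarski's lemma [15]. Under (R), such gaps are harmless.

## 3 Residual bootstrap

### 3.1 Fixed designs

We call the fit *well posed* if, for every $a>0$, there is $b>0$ such that with probability tending to one
$$
\sum_i\rho(y_i-X_i'u)\ge\sum_i\rho(y_i-X_i'\hat\beta)+bn\qquad\text{whenever }\|X(u-\hat\beta)\|\ge a\sqrt n. \tag{W}
$$
In words, near-minimizers of the observed objective give nearly the same fitted values.

For a contrast $v$, put $s_v^2=v'(X'X)^{-1}v$. Let $F_v$ be the distribution function of $v'(\hat\beta-\beta)/s_v$ given $X$. Let $F_v^*$ be that of $v'(\hat\beta^*-\hat\beta)/s_v$ when the errors are drawn from $\hat G$. The bootstrap interval is
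$$
\big[\,v'\hat\beta-s_vF_v^{*-1}(1-\alpha/2),\ \ v'\hat\beta-s_vF_v^{*-1}(\alpha/2)\,\big]. \tag{4}
$$

**Theorem 2.** *Let the designs satisfy (R), and let $G$ be any centered law.*

*(a) The fit is well posed for every strictly convex loss, and for $\mathrm{Huber}_L$ whenever $L\ge L_0(G,\delta)$.*

*(b) For every well-posed fit, the Prokhorov distance in $\mathbb R^n$ between the bootstrap law of $X(\hat\beta^*-\hat\beta)/\sqrt n$ and the law of $X(\hat\beta-\beta)/\sqrt n$ tends to zero in probability.*

*(c) Let $v_1,\dots,v_N$ be contrasts with $\liminf N/n>0$, such that the matrix $\Omega_{jl}=v_j'(X'X)^{-1}v_l/(s_{v_j}s_{v_l})$ has bounded norm. For every well-posed fit, $\mathbf E\,d_{\mathrm L}(F_{v_j}^*,F_{v_j})\to0$, uniformly over $j$ outside a deterministic set of $o(N)$ indices. If $G$ has finite Fisher information for location, the coverage of (4) tends to $1-\alpha$, uniformly over the same $j$.*

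**Implications for the bootstrap.** Part (c) applies to the coordinates of $\beta$ when $p/n\to\kappa>0$ and $X$ has a bounded condition number. It applies to the means $X_i'\beta$ when the leverages are bounded below. For losses such as $\sqrt{1+x^2}$ or $\log\cosh x$, part (a) shows that nothing further needs to be checked. The estimator may be biased and non-normal, and the bootstrap reproduces both features.

### 3.2 A single contrast, and the Huber and $L_1$ losses

When the law of the design is symmetric enough, a pre-specified contrast is unlikely to be exceptional. In the next theorem, $\hat G$ is computed from a largest set of rows satisfying (R), with ties broken lexicographically. The constant $\delta$ is any sufficiently small fixed number.

**Theorem 3.** *Let $p/n\to\kappa\in(0,1)$, let $X$ be independent of the errors, and let $G$ be any non-degenerate centered law. Consider either of the following cases.*

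*(i) $X$ is as in Proposition 1 and has exchangeable columns, the loss is strictly convex, and $v'\beta=\beta_1$.*

*(ii) $X_i=\lambda_i\Sigma^{1/2}Z_i$, where $\Sigma$ is positive definite and the $Z_i$ are i.i.d. $\mathcal N(0,I_p)$. The $\lambda_i$ are i.i.d. from a fixed law, independent of the $Z_i$, almost surely non-zero and square integrable. The loss is $L_1$ or any Huber loss, and $v\ne0$ is any deterministic contrast.*

*Then $d_{\mathrm L}(F_v^*,F_v)\to0$ in probability. If $G$ has finite Fisher information, the coverage of (4) given $X$ tends to $1-\alpha$ in probability.*

Case (ii) contains the Gaussian design and all three elliptical designs simulated in [8]. The procedure uses neither $\Sigma$ nor the $\lambda_i$.

## 4 Conclusion

A residual bootstrap for robust regression can be valid in proportional dimension without a model for the design and without moments of the errors. It suffices that no small set of observations is indispensable and that the fit is well posed.

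The results have three limitations. They give no rate, and criterion (3) was built for the proof rather than for efficient computation. For a general fixed design, they do not say which $o(N)$ contrasts are exceptional. Finally, for $L_1$ and for Huber losses with a small constant, we have verified the required stability only for elliptical designs; elsewhere (W) remains an assumption.

# Appendix

Throughout, $n$ is large and constants do not depend on $n$. Condition (R) is in force in Sections S1–S5.

## S1 Technical background on robust fits

Let $v\in V$ and $|S|\le\delta n/2$. Delete $S$ and the $\lfloor\delta n/2\rfloor$ remaining coordinates of largest modulus. What is left has squared norm at most $2\|v_{S^c}\|_1^2/(\delta n)$. Thus (R) gives
$$
\|v_{S^c}\|_1\ge\delta^2\sqrt n\,\|v\|. \tag{5}
$$
If $\|v\|=a\sqrt n$, the coordinates of modulus below $\delta^2a/2$ contribute at most half of this bound. By Cauchy–Schwarz,
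$$
\#\{j\notin S:\ |v_j|\ge\delta^2a/2\}\ge\delta^4n/4. \tag{6}
$$

Let $\rho$ be a $\Lambda$-Lipschitz loss, so that $\rho(x)\ge c_\rho|x|-C$ for some $c_\rho>0$. Put $\gamma=\min\{\delta/8,(c_\rho\delta^2/4\Lambda)^2\}$. Call $z\in\mathbb R^n$ *$R$-regular* if at most $\gamma n$ of its coordinates exceed $R$ in modulus. For a tight family of laws, a single $R$ makes an i.i.d. vector $R$-regular with probability at least $1-e^{-cn}$. Define
$$
d(z,\tilde z)^2=\frac1n\sum_j\min(1,|z_j-\tilde z_j|^2),\qquad \mathcal L_z(v)=\sum_{j\in J}\big[\rho(z_j-v_j)-\rho(z_j)+\omega_jv_j\big].
$$

**Lemma 1.** *Let $W$ be a subspace of $V$. Suppose that $|J^c|\le\delta n/4$, that $\|\omega\|\le c_\rho\delta^2\sqrt n/2$, and that $z$ is $R$-regular. There are constants $B,R'$, depending only on $\rho,\delta,R$, such that the following hold.*

*(a) $\mathcal L_z$ has a minimizer on $W$. Every minimizer $\hat v$ satisfies $\|\hat v\|\le B\sqrt n$, and all but $\delta n/2$ indices $j$ satisfy $j\in J$ and $|z_j-\hat v_j|\le R'$.*

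*(b) If $\rho$ is strictly convex, then for every $a>0$ there is $b=b(a,\rho,\delta,R)>0$ such that*
$$
\mathcal L_z(\hat v+u)\ge\mathcal L_z(\hat v)+bn\qquad\text{for all }u\in W\text{ with }\|u\|\ge a\sqrt n. \tag{7}
$$

*(c) For all $\tilde z$ and $v$, we have $|\mathcal L_z(v)-\mathcal L_{\tilde z}(v)|\le2\Lambda(n+\sqrt n\|v\|)\,d(z,\tilde z)$. Consequently, if (7) holds and $4\Lambda(1+B+a)\,d(z,\tilde z)<b$, every minimizer of $\mathcal L_{\tilde z}$ is within $a\sqrt n$ of $\hat v$.*

*Proof.* (a) Let $O=\{j:|z_j|>R\}$. By (5) and the bound $\|v_O\|_1\le\sqrt{\gamma n}\|v\|$,
$$
\mathcal L_z(v)\ge c_\rho\|v_{J\setminus O}\|_1-\Lambda\|v_O\|_1-\|\omega\|\|v\|-C_Rn\ge\tfrac14c_\rho\delta^2\sqrt n\|v\|-C_Rn .
$$
Since $\mathcal L_z(0)=0$, this gives existence and the constant $B$. At most $\delta n/8$ coordinates of $\hat v$ exceed $B\sqrt{8/\delta}$ in modulus. Take $R'=R+B\sqrt{8/\delta}$.

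(b) By convexity we may assume $\|u\|=a\sqrt n$. Put $r=z-\hat v$. Optimality provides $s_j\in\partial\rho(r_j)$ such that
$$
\mathcal L_z(\hat v+u)-\mathcal L_z(\hat v)=\sum_{j\in J}\big[\rho(r_j-u_j)-\rho(r_j)+s_ju_j\big].
$$
Every term is non-negative. By (a) and (6), at least $\delta^4n/4$ terms have $|r_j|\le R'$ and $|u_j|\ge\delta^2a/2$. By strict convexity and compactness, these terms are bounded below by a positive constant.

(c) The $j$-th terms differ by at most
$$
2\Lambda\min(|v_j|,|z_j-\tilde z_j|)\le2\Lambda(1+|v_j|)\min(1,|z_j-\tilde z_j|).
$$
Sum and apply Cauchy–Schwarz. Under the stated condition, $\mathcal L_{\tilde z}$ exceeds $\mathcal L_{\tilde z}(\hat v)$ on the sphere of radius $a\sqrt n$ around $\hat v$. Convexity completes the proof. ∎

If two sequences of laws have the same weak limit, coupling them by their quantile functions gives i.i.d. vectors with $\mathbf E\,d(\epsilon,\tilde\epsilon)^2\to0$. We call this the *quantile coupling*.

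## S2 A Poincaré inequality for the tilted fit

Write $w=w(\epsilon)$. Then $e_i=\epsilon_i-w_i$, and $w$ is independent of $(\epsilon_i)_{i\in A}$.

**Lemma 2.** *Uniformly over a tight family of error laws, every bounded $C^1$ function $F:\mathbb R^n\to\mathbb R$ satisfies*
$$
\operatorname{var}F(w)\le C\,\mathbf E\|\nabla F(w)\|^2+Ce^{-cn}\|F\|_\infty^2 .
$$

*Proof.* Let $\mathcal E^+$ be the event that $\epsilon$ is $R$-regular and $\|\omega\|<\delta^2\sqrt n/2$. On $\mathcal E^+$, Lemma 1(a) and (R) show that the Hessian of (1) at $w$, restricted to $V$, is at least $\delta^2h''(R')$ times the identity. By the implicit function theorem, $w$ is $C^1$ in $\omega$ there, and
$$
\|\partial w/\partial\omega\|\le C_1:=1/(\delta^2h''(R')).
$$
Let $\mathcal E$ be the event that $\epsilon$ is $R$-regular and at most $2\alpha_0n$ of the $\omega_j$ are non-zero. Its complement has exponentially small probability. Starting from $\mathcal E$ and moving one $\omega_j$ within $[-1,1]$ keeps us in $\mathcal E^+$.

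For $j\notin A$, let $w^{(j)}$ minimize (1) with the $j$-th term removed. Set it to zero if there is no unique minimizer. It does not depend on $(\epsilon_j,\omega_j)$, and by Lemma 1 it is a true minimizer on $\mathcal E$.

Put $t_j=h'(\epsilon_j-w_j^{(j)})\in(-1,1)$. The function $v\mapsto h(\epsilon_j-v_j)+t_jv_j$ is stationary at $w^{(j)}$. Hence, on $\mathcal E$, the vector $w^{(j)}$ is exactly the full fit with $\omega_j$ replaced by $t_j$. It follows that
$$
\big(F(w)-F(w^{(j)})\big)^2\mathbf 1_{\mathcal E}\le2\int_{-1}^1\Big[\big(\partial_{\omega_j}F(w)\big)^2\mathbf 1_{\mathcal E^+}\Big]_{\omega_j=t}\,dt .
$$
The law of $\omega_j$ dominates $\alpha_0/2$ times Lebesgue measure on $[-1,1]$. Therefore
$$
\sum_j\mathbf E\big[(F(w)-F(w^{(j)}))^2\mathbf 1_{\mathcal E}\big]\le\frac4{\alpha_0}\mathb E\big[\|\nabla_\omega F(w)\|^2\mathbf 1_{\mathcal E^+}\big]\le\frac{4C_1^2}{\alpha_0}\mathbf E\|\nabla F(w)\|^2 .
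$$
The Efron–Stein inequality [5, Theorem 3.1] gives $\operatorname{var}F(w)\le\sum_j\mathbf E(F(w)-F(w^{(j)}))^2$. The event $\mathcal E^c$ contributes at most $4n\|F\|_\infty^2\mathbf P(\mathcal E^c)$ to this sum. ∎

Any weak limit $\nu$ of the laws of coordinates $-w_{i_n}$ therefore satisfies $\operatorname{var}_\nu F\le C\int F'^2\,d\nu$ for bounded $F$ with bounded continuous derivative. This inequality implies $\int e^{c|x|}\,d\nu<\infty$ for some $c>0$ (see [13] and [5, Chapter 3]).

## S3 The second set of statistics

Fix $(L,f)$ and write $\Phi=\Phi_{L,f}$. Let $\ell$ be either loss in (2). Its derivative is bounded by $L$ and is $3/2$-Lipschitz. The minimal value is convex in $z$ and is touched from above by a differentiable function, so it is differentiable. Its gradient is $\ell'(r)\in V^\perp$, where $r$ is any optimal residual. In particular $|\partial_i\Phi|\le2L$. Also $|\Phi|\le n\|f\|_\infty$.

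**Lemma 3.** *For $R$-regular $z$ and $\tilde z$,*
$$
|\Phi(z)-\Phi(\tilde z)|\le Cn\,d(z,\tilde z),\qquad\|\nabla\Phi(z)-\nabla\Phi(\tilde z)\|^2\le Cn\,d(z,\tilde z).
$$
*Moreover, $\Psi_m-\mathbf E\Psi_m\to0$ in probability along any tight sequence of error laws.*

*Proof.* Up to the term $\sum_if(z_i)$, the function $\Phi(z)$ is a difference of two minima of the form $\min\mathcal L_z$. The first bound follows from Lemma 1(a) and (c).

Next let $v,\tilde v$ be minimizers for $\ell$ at $z,\tilde z$. The difference of the gradients is $g_1+g_2$, where
$$
g_1=\ell'(z-v)-\ell'(z-\tilde v),\qquad g_2=\ell'(z-\tilde v)-\ell'(\tilde z-\tilde v).
$$
We have $\|g_2\|\le2L\sqrt n\,d(z,\tilde z)$. Since $g_1+g_2\in V^\perp$, and $\ell'$ is monotone and Lipschitz,
$$
\tfrac23\|g_1\|^2\le\langle g_1,\tilde v-v\rangle=\langle g_2,v-\tilde v\rangle\le4BLn\,d(z,\tilde z).
$$
This proves the second bound.

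Finally, the bounded differences inequality shows that the Hamming distance from an i.i.d. vector to any set of probability at least $1/4$ is $O_P(\sqrt n)$. Apply this to the regular vectors on either side of a median of $\Phi$. By the first bound, $\Psi_m$ is within $O_P(n^{-1/4})$ of its median. Since $\Psi_m$ is bounded, the median can be replaced by the mean. ∎

If $u$ has at most $\delta n$ non-zero coordinates, (R) gives $\langle u,v\rangle\le\theta\|u\|\|v\|$ for all $v\in V$, where $\theta=\sqrt{1-\delta^2}$. Thus
$$
\|(I-M)u\|\le\theta\|u\|,\qquad\|Mu\|\ge\delta\|u\|. \tag{8}
$$
The power sums in the next lemma are those that appear in the moment corrections of [1, 20].

**Lemma 4.** *For every $k\ge2$, $\ \liminf n^{-1}\sum_{i,j}M_{ij}^k\ge\delta^{2k}$.*

*Proof.* By (8), $M_{ii}\ge\delta^2$. For $k=2$ the sum is $\operatorname{tr}M$, and the claim follows.

For $k\ge3$, let $\Xi_{ij}=M_{ij}^{k-1}$. This matrix is positive semidefinite by the Schur product theorem, and its absolute column sums are at most one. Its spectrum therefore lies in $[0,1]$. Given $\tau>0$, choose a polynomial $P$ with $|P(x)^2-x|\le\tau$ on $[0,1]$.

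The columns $u_j$ of $P(\Xi)$ have bounded $\ell^1$ norm. Each is therefore within $O(n^{-1/2})$ of a vector with at most $\delta n$ non-zero coordinates. By (8), $\|Mu_j\|^2\ge\delta^2\|u_j\|^2-O(n^{-1/2})$. Hence
$$
\sum_{i,j}M_{ij}^k=\operatorname{tr}(M\Xi)\ge\sum_j\|Mu_j\|^2-\tau n\ge\delta^2\operatorname{tr}\Xi-2\tau n-O(\sqrt n).
$$
Now use $\operatorname{tr}\Xi\ge\delta^{2(k-1)}n$ and let $\tau\to0$. ∎

Let $\mathrm{He}_j$ denote the monic Hermite polynomials for the standard normal law.

**Lemma 5.** *For every $k\ge2$ there is a pair $(L,f)$ in our family such that*
$$
\Gamma_n:=n^{-1}\mathbf E\big\langle\nabla\Phi_{L,f}(\zeta),\mathrm{He}_{k-1}(\zeta)\big\rangle\quad\text{satisfies}\quad\liminf\Gamma_n>0 .
$$

*Proof.* Put $\xi=\mathrm{He}_{k-1}(\zeta)$ and $q(x)=x^k\chi(x/N)/k!$. The derivative $q^{(k)}$ is bounded uniformly in $N$, and equals one on an interval that grows with $N$. Choose $N$ so that $|\mathbf Eq^{(k)}(\sigma\zeta_1)-1|\le\delta^{2k}/2$ for all $\sigma\in[0,1]$. Gaussian integration by parts, Lemma 4 and the bound $\sum_j|M_{ij}|^k\le1$ give
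$$
\frac1n\mathbf E\langle q'(M\zeta),M\xi\rangle=\frac1n\sum_{i,j}M_{ij}^k\,\mathbf Eq^{(k)}\big((M\zeta)_i\big)\ge\frac{\delta^{2k}}2-o(1). \tag{9}
$$
Take $f=\eta q$, with $\eta$ a small positive rational, and take $L$ large. The $O(\cdot)$ constants below depend only on $q,k,\delta$.

Let $r$ be an optimal residual for $\mathrm{Huber}_L+\eta q$ at $\zeta$. Put $T(x)=\operatorname{sign}(x)(|x|-L)_+$ and $t=T(r)$. The gradient $s=r-t+\eta q'(r)$ belongs to $V^\perp$, and $Mr=M\zeta$. Projecting onto $V^\perp$ and $V$ yields
$$
s=M\zeta-Mt+\eta Mq'(r),\qquad r-M\zeta=(I-M)\big(t-\eta q'(r)\big). \tag{10}
$$

We work on the event $\|\zeta\|^2\le2n$, whose complement contributes $o(1)$ to $\Gamma_n$ and to (9). When $\eta\|q\|_\infty\le1$, comparison with $v=0$ gives $\sum_i\mathrm{Huber}_L(r_i)\le3n$. So $t$ has at most $6n/L^2\le\delta n$ non-zero coordinates. By (8) and (10),
$$
\|r-M\zeta\|\le\theta\|t\|+O(\eta\sqrt n),\qquad\|t\|\le\|T(M\zeta)\|+\|r-M\zeta\|.
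$$
Since $\theta<1$ and $\mathbf E\|T(M\zeta)\|^2\le3n/L^2$, both $\|t\|$ and $\|r-M\zeta\|$ have root mean square $O((\eta+L^{-1})\sqrt n)$ on this event.

The coordinates of $\xi$ are independent with mean zero, so $\mathbf E\|M\xi\|_4^4=O(n)$. Hölder's inequality gives
$$
|\langle t,M\xi\rangle|\le\|t\|\,(6n/L^2)^{1/4}\,\|M\xi\|_4,
$$
which has expectation $O(nL^{-1/2})$ on the event.

The same bounds hold with $\eta=0$. Subtracting the two gradients in (10), we obtain
$$
\Gamma_n=\frac\eta n\mathbf E\langle q'(M\zeta),M\xi\rangle+O(\eta^2+L^{-1/2})+o(1).
$$
In view of (9), it suffices to choose $\eta$ small and then $L$ large. ∎

## S4 Consistency of $\hat G$ (Proof of Theorem 1)

By passing to subsequences, it suffices to treat an arbitrary sequence of designs satisfying (R), with centered error laws $G_n\Rightarrow G$. Define
$$
D_n(Q)=\frac1{|A|}\sum_{i\in A}\|\varphi_i^Q-\varphi_i^{G_n}\|_*^2+\sum_{m\le n}2^{-m}\min\big(1,|\mathbf E_Q\Psi_m-\mathbf E_{G_n}\Psi_m|\big).
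$$

**Lemma 6.** *Let $Q_n$ be centered laws. Along any subsequence, $D_n(Q_n)\to0$ if and only if $Q_n\Rightarrow G$.*

*Proof.* If $Q_n\Rightarrow G$, use the quantile coupling with the same $\omega$ and $\zeta$. Lemma 1 shows that the two tilted fits differ by $o_P(\sqrt n)$. Since $|A|$ is proportional to $n$, the first part of $D_n$ tends to zero. Lemma 3 handles the second part.

Now suppose that $D_n(Q_n)\to0$. We pass to further subsequences freely.

*Step 1: $Q_n$ is tight.* Under $G_n$, Lemma 1(a) bounds the average over $i\in A$ of $\mathbf E[w_i^2\mathbf 1_{\mathcal E}]$. By Markov's inequality, there are indices $i_n\in A$ such that $w_{i_n}$ is tight under $G_n$ and
$$
\|\varphi_{i_n}^{Q_n}-\varphi_{i_n}^{G_n}\|_*\to0. \tag{11}
$$
A variable $Y$ with characteristic function $\varphi$ satisfies $\mathbf P(|Y|>2/u)\le u^{-1}\int_{-u}^u(1-\varphi)$. Hence (11) shows that $e_{i_n}$ is tight under $Q_n$ too.

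Because $\epsilon_{i_n}$ and $w_{i_n}$ are independent,
$$
\sup_xQ_n([x-R,x+R])\ge\mathbf P_{Q_n}(|e_{i_n}|\le R).
$$
So $Q_n$ is tight after subtracting a median. The centering condition forces the medians to be bounded. We may therefore assume $Q_n\Rightarrow Q$, where $Q$ is centered.

*Step 2: a convolution identity.* Lemmas 1 and 2 now apply under both sequences. Choose $i_n$ again, so that (11) holds and $w_{i_n}$ is tight under both. Let $\nu$ and $\nu'$ be limit laws of $-w_{i_n}$ under $G_n$ and $Q_n$. Both have exponential tails by Section S2, and (11) gives
$$
G*\nu=Q*\nu'. \tag{12}
$$
By Lemma 3, we also have
$$
\mathbf E_Q\Psi_m-\mathbf E_G\Psi_m\to0\qquad\text{for every }m. \tag{13}
$$
Translate $Q$ and $\nu'$ in opposite directions so that $\nu$ and $\nu'$ have the same mean. This preserves (12). It also preserves (13), because $V$ contains the constants.

*Step 3: $\nu=\nu'$.* Suppose not. Both laws are determined by their moments, so there is a first order $k\ge2$ for which $\Delta=\int x^k\,d(\nu-\nu')\ne0$. Put $\mu=\delta_0-\nu'$, where $\delta_0$ is the unit mass at zero. Since $\nu'*\sum_{j=0}^k\mu^{*j}=\delta_0-\mu^{*(k+1)}$, identity (12) gives
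$$
Q-G=G*(\nu-\nu')*\sum_{j=0}^k\mu^{*j}+(Q-G)*\mu^{*(k+1)}. \tag{14}
$$
For a bounded smooth function $U$ with bounded derivatives, Taylor's formula gives, uniformly in $x$,
$$
\int U(x+u)\,d\mu(u)=O(\|U'\|_\infty),\qquad\int U(x+u)\,d(\nu-\nu')(u)=\frac\Delta{k!}U^{(k)}(x)+O(\|U^{(k+1)}\|_\infty).
$$
Both operations commute with differentiation. So if $K\ge1$ and $\|U^{(j)}\|_\infty\le C_jK^{-j}$ for all $j\ge1$, then (14) yields
$$
\int U\,d(Q-G)=\frac\Delta{k!}\int U^{(k)}\,dG+O(K^{-k-1}). \tag{15}
$$
The error term involves neither $\|U\|_\infty$ nor any moment of $G$.

Take $\Phi$ from Lemma 5, and let $\Psi^K=n^{-1}\Phi(\zeta+\epsilon/K)$. For $s\in[0,1]$, put
$$
G^s=(1-s)G+sQ,\qquad U_{i,s}(x)=\mathbf E_{G^s}\big[\Phi(\zeta+\epsilon/K)\mid\epsilon_i=x\big].
$$
Differentiating the product measure in $s$ gives
$$
\mathbf E_Q\Psi^K-\mathbf E_G\Psi^K=\int_0^1\frac1n\sum_i\int U_{i,s}\,d(Q-G)\,ds. \tag{16}
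$$
For $j\ge1$, Gaussian integration by parts in $\zeta_i$ gives
$$
U_{i,s}^{(j)}(x)=K^{-j}\,\mathbf E_{G^s}\big[\partial_i\Phi(\zeta+\epsilon/K)\,\mathrm{He}_{j-1}(\zeta_i)\mid\epsilon_i=x\big].
$$
Since $|\partial_i\Phi|\le2L$, the expansion (15) applies uniformly in $i,s,n$. These derivative bounds also give
$$
K^k\,\big|U_{i,s}^{(k)}(x)-U_{i,s}^{(k)}(0)\big|\le C\min(1,|x|/K).
$$
We may therefore replace $G$ by $G^s$ on the right of (15), at a cost $o(K^{-k})$. Substituting into (16),
$$
K^k\big(\mathbf E_Q\Psi^K-\mathbf E_G\Psi^K\big)=\frac\Delta{k!}\int_0^1\frac1n\mathbf E_{G^s}\big\langle\nabla\Phi(\zeta+\epsilon/K),\mathrm{He}_{k-1}(\zeta)\big\rangle\,ds+o_K(1),
$$
where $o_K(1)\to0$ as $K\to\infty$, uniformly in $n$.

The laws of $\zeta_1+\epsilon_1/K$ are tight over $s$ and $K$, and $\mathbf E\,d(\zeta+\epsilon/K,\zeta)\to0$ as $K\to\infty$, uniformly in $s$ and $n$. The gradient bound in Lemma 3 now gives
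$$
\lim_{K\to\infty}\limsup_n\Big|K^k\big(\mathbf E_Q\Psi^K-\mathbf E_G\Psi^K\big)-\frac\Delta{k!}\Gamma_n\Big|=0 .
$$
By (13), this forces $\Gamma_n\to0$, contradicting Lemma 5.

*Step 4: cancellation.* The characteristic function of $\nu=\nu'$ is analytic in a strip, so its real zeros are isolated. By (12) and continuity, $G$ and $Q$ have the same characteristic function. The original $Q$ was thus a translate of $G$. Both are centered, so they are equal. ∎

*Proof of Theorem 1.* The first term of $\mathcal C(Q)$ in (3) has expectation
$$
\frac1{|A|}\sum_{i\in A}\|\varphi_i^Q-\varphi_i^{G_n}\|_*^2+c_n,
$$
where $c_n$ does not depend on $Q$. Its random part is $-2|A|^{-1}\sum_ig_i(e_i)$, where $g_i(x)=\operatorname{Re}\langle e^{\mathrm itx},\varphi_i^Q\rangle_*$ satisfies $|g_i|\le1$ and $|g_i'|\le1$.

Given $w$, the average of the $g_i(e_i)$ has variance at most $1/|A|$. Its conditional mean is a bounded function of $w$ whose gradient has squared norm at most $1/|A|$. By Lemma 2, its total variance is $O(1/n)$, uniformly in $Q$.

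Apply Chebyshev's inequality to the $\lfloor\sqrt n\rfloor$ candidates, and Lemma 3 to the second term of (3). This gives
$$
\max_Q|\mathcal C(Q)-c_n-D_n(Q)|\to0\quad\text{in probability},
$$
where the maximum is over the candidates. Some sequence of candidates converges to $G$, so $\min_QD_n(Q)\to0$ by Lemma 6. Hence $D_n(\hat G)\to0$ in probability, and Lemma 6 gives $d_{\mathrm L}(\hat G,G)\to0$ in probability. ∎

## S5 Fixed designs (Proof of Theorem 2)

We use Lemma 1 with $W$ the column space of $X$, with $J$ the set of all rows, and with $\omega=0$.

(a) The strictly convex case is Lemma 1(b). For $\mathrm{Huber}_L$, rescale to $\mathrm{Huber}_1$ with errors $z=\epsilon/L$. At $z=0$, inequality (7) holds by (6). If $L$ is large, then $d(z,0)$ is small with probability tending to one, and Lemma 1(c) shows that $\|\hat v\|/\sqrt n$ is small as well.

For $L\ge L_0(G,\delta)$, all but $\delta n/2$ rescaled residuals therefore lie in $[-1/2,1/2]$. The loss is strictly convex on a neighborhood of this interval, so the proof of Lemma 1(b) applies.

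(b) We use the coupling method of [4]. Given the data, draw fresh errors $\epsilon^\circ$ from $G$ and $\epsilon^*$ from $\hat G$, using the quantile coupling. Theorem 1 gives $d(\epsilon^\circ,\epsilon^*)\to0$ in probability. By (W) and Lemma 1(c),
$$
\|\hat v(\epsilon^\circ)-\hat v(\epsilon^*)\|=o_P(\sqrt n). \tag{17}
$$
By equivariance, these two vectors have the sampling law of $X(\hat\beta-\beta)$ and the bootstrap law of $X(\hat\beta^*-\hat\beta)$, respectively.

(c) The unit vectors $a_j=X(X'X)^{-1}v_j/s_{v_j}$ have Gram matrix $\Omega$. The normalized error of the $j$-th contrast is $T_j(\epsilon)=a_j'\hat v(\epsilon)$. By (17),
$$
\frac1N\sum_j\big(T_j(\epsilon^\circ)-T_j(\epsilon^*)\big)^2\le\frac{\|\Omega\|}N\|\hat v(\epsilon^\circ)-\hat v(\epsilon^*)\|^2=o_P(1).
$$
Hence the average of $\mathbf E\,d_{\mathrm L}(F_{v_j}^*,F_{v_j})$ tends to zero. Markov's inequality gives the exceptional set.

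Suppose now that $G$ has Fisher information $\mathcal I<\infty$. The squared Hellinger distance is subadditive over products, so the laws of $\epsilon$ and $\epsilon+ta_j$ are within $|t|\sqrt{\mathcal I}/2$ in total variation. Since $T_j(\epsilon+ta_j)=T_j(\epsilon)+t$, the function $F_{v_j}$ is $\sqrt{\mathcal I}/2$-Lipschitz. This holds for every design.

Closeness in Lévy distance therefore implies uniform closeness. Moreover, $F_{v_j}(T_j)$ is uniformly distributed, and
$$
\big|F_{v_j}\big(F_{v_j}^{*-1}(u)\big)-u\big|\le\|F_{v_j}^*-F_{v_j}\|_\infty .
$$
The coverage statement follows. ∎

## S6 Random designs (Proofs of Proposition 1 and Theorem 3)

*Proof of Proposition 1.* Choose $\delta_1>0$ so that $m=n-\lfloor\delta_1n\rfloor\ge\max(n/2,\,p+1+\delta_1n)$. Consider $v=c\mathbf 1+Xb$ with $\|b\|=1$ and $|c|\le4C$. On a given set of $m$ rows, the density bound shows that $v$ has norm at most $2\tau\sqrt n$ with probability at most $(C_1\tau)^m$.

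When $\|X\|\le C\sqrt n$, a net of $(C_1/\tau)^{p+1}$ pairs $(c,b)$ approximates every such $v$ within $\tau\sqrt n$. The union bound over the net and over all sets of rows is at most $(2C_1^2)^n\tau^{\delta_1n}$, which tends to zero for small $\tau$.

Thus, with probability tending to one, $\|v_{S^c}\|\ge\tau\sqrt n$ for all such $v$ and all $|S|\le\delta_1n$, while $\|v\|\le5C\sqrt n$. Taking $c=0$ bounds the condition number. For $|c|>4C$, we have directly $\|v_{S^c}\|\ge(|c|/\sqrt2-C)\sqrt n\ge\|v\|/4$. The case $b=0$ is immediate. ∎

*Proof of Theorem 3(i).* Apply Proposition 1, and then the proof of Theorem 2 conditionally on $X$. The average over the coordinates of $\mathbf E\,d_{\mathrm L}(F^*_v,F_v)$ tends to zero. The estimate $\hat G$ depends on $X$ only through $V$, so exchangeability makes all terms of this average equal. Coverage follows as in Section S5. ∎

*Proof of Theorem 3(ii).* By a change of variables, assume $\Sigma=I_p$ and $\lambda_i>0$. For large $C$, the rows with $\lambda_i\in[1/C,C]$ form a fraction larger than $\kappa$, and satisfy the assumptions of Proposition 1 given the $\lambda_i$. The set of rows used for $\hat G$ is at least as large. By Theorem 1, $\hat G$ is consistent.

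*Step 1: a scalar problem.* For $\tau\ge0$, let $\rho_\tau(x)=\max_{|s|\le1}(sx-\tau s^2/2)$. This is $|x|$ for $\tau=0$ and $\mathrm{Huber}_\tau/\tau$ otherwise. Put
$$
\mathcal R(b)=\frac1n\sum_i\big[\rho_\tau(\epsilon_i-\lambda_iZ_i'b)-|\epsilon_i|\big].
$$
We use the convex Gaussian min-max theorem [12, 22]. For compact sets of $b$ and $u$, a continuous function $\psi$, and independent standard Gaussian $Z,g,\tilde g$, let
$$
Y=\min_b\max_u\ \{u'Zb+\psi(b,u)\},\qquad Y'=\min_b\max_u\ \{\|b\|g'u+\|u\|\tilde g'b+\psi(b,u)\}.
$$
Then $\mathbf P(Y<x)\le2\mathbf P(Y'\le x)$. If the sets are convex and $\psi$ is convex-concave, also $\mathbf P(Y>x)\le2\mathbf P(Y'\ge x)$.

Apply this given $(\epsilon,\lambda)$, with $u_i=-\lambda_is_i$, to the minimum of $\mathcal R$ over a ball or sphere centered at zero. The direction $-\tilde g$ is optimal for $b$ whatever $u$ is. So $Y'$ is the minimum of a function $\phi_n(r)$ over the allowed radii. This function is the empirical version, with $\|\tilde g\|^2/n$ in place of $\kappa$, of
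$$
\phi(r)=\sup_{|s|\le1}\Big\{\mathbf E\big[s(\epsilon-r\lambda g)-\tau s^2/2-|\epsilon|\big]-r\sqrt{\kappa\,\mathbf E\lambda^2s^2}\Big\}. \tag{18}
$$
Here $g\sim\mathcal N(0,1)$, and $s$ ranges over measurable functions of $(\epsilon,\lambda,g)$.

For $r>0$, the identity $-\sqrt{xy}=\sup_{c>0}\{-cx/2-y/(2c)\}$ gives
$$
\phi(r)=\sup_{c>0}\Big\{\mathbf E\big[\rho_{\tau+c\lambda^2}(\epsilon-r\lambda g)-|\epsilon|\big]-\frac{\kappa r^2}{2c}\Big\},
$$
and the same formula holds for $\phi_n$. The integrand is bounded in modulus by $r\lambda|g|+(\tau+c\lambda^2)/2$. It is continuous and non-increasing in $c$, so the law of large numbers holds uniformly on compact sets of $c$.

The last term excludes small $c$. Restricting to $c\le c_1$ changes the supremum by $O(1/c_1)$. Thus $\phi_n(r)\to\phi(r)$ in probability. The convergence is locally uniform on $[0,\infty)$, because the functions $\phi_n$ have Lipschitz constant $O_P(1)$.

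*Step 2: $\phi$ has a unique minimizer $r_*$.* By (18), $\phi$ is convex. Choose $N$ so that the event $E=\{|g|\le N,\ \lambda\ge1/N\}$ satisfies $\sigma^2:=\mathbf E[g^2\mathbf 1_E]>\kappa$. For small $t>0$, the choice $s_t=-tg\mathbf 1_E/\lambda$ has positive slope $t\sigma(\sigma-\sqrt\kappa)$ in $r$. Replacing it by $\operatorname{sign}\epsilon$ where $|\epsilon|$ is sufficiently large keeps the slope positive and makes the intercept finite. Hence $\phi(r)\to\infty$.

The objective in (18) is concave and upper semicontinuous on a weakly compact subset of $L^2$, so the supremum is attained. For $r>0$, a maximizer $s$ is not identically zero. Indeed, $s=0$ has value $-\infty$ if $\mathbf E|\epsilon|=\infty$, and is otherwise beaten by $s_t$ for small $t$.

It follows that $\operatorname{sign}s=\operatorname{sign}(\epsilon-r\lambda g)$ almost surely. A wrong sign could be flipped with a strict gain. Where $s=0$, a small move of the right sign would give a first-order gain at a second-order cost.

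If $\phi$ were affine on $[r_1,r_2]\subset(0,\infty)$, a maximizer at the midpoint would also be a maximizer at both ends. Then $\epsilon-r_1\lambda g$ and $\epsilon-r_2\lambda g$ would have the same sign almost surely. This is impossible since $\mathbf P(\epsilon\ne0)>0$. So $\phi$ is strictly convex.

*Step 3: stability.* Fix $\eta>0$. By Steps 1 and 2, there is $c>0$ such that the following hold with probability tending to one:

- the minimum of $\mathcal R$ on the ball of radius $r_*+\eta$ is at most $\phi(r_*)+c$;
- $\mathcal R\ge\phi(r_*)+3c$ on the boundary of that ball, and on $\{\|b\|\le r_*-\eta\}$.

The convex set $\{\mathcal R\le\phi(r_*)+2c\}$ then lies in the shell $\big|\|b\|-r_*\big|<\eta$. By the parallelogram law, its squared diameter is at most $4[(r_*+\eta)^2-(r_*-\eta)_+^2]$.

Couple $\epsilon^\circ$ and $\epsilon^*$ as in Section S5. By the termwise bound in Lemma 1(c), their objectives differ on the ball by an additive constant plus at most
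$$
2d(\epsilon^\circ,\epsilon^*)+2(r_*+\eta)\frac{\|Z\|}{\sqrt n}\Big(\frac1n\sum_i\lambda_i^2\min(1,|\epsilon_i^\circ-\epsilon_i^*|^2)\Big)^{1/2}=o_P(1).
$$
By convexity, the two minimizers $b^\circ$ and $b^*$ both lie in the level set for $\epsilon^\circ$, with probability tending to one. Since $\eta$ is arbitrary, $\|b^\circ-b^*\|=o_P(1)$.

*Step 4: the contrast.* Rotating all the $Z_i$ by the same orthogonal matrix leaves $V$ and $\hat G$ unchanged, and rotates $b^\circ-b^*$. This difference is therefore spherically symmetric, and $v'(b^\circ-b^*)=o_P(\|v\|/\sqrt n)$.

By Cauchy–Schwarz, $s_v^2\ge\|v\|^4/\|Xv\|^2$, and $\|Xv\|^2=O_P(n\|v\|^2)$. Hence $v'(b^\circ-b^*)/s_v=o_P(1)$. Given the data, $v'b^\circ/s_v$ and $v'b^*/s_v$ have laws $F_v$ and $F_v^*$. This proves the first claim, and coverage follows as in Section S5. ∎

## S7 The one-way layout (Proof of Proposition 2)

The density $g_0(x)=(1-\cos x)/(\pi x^2)$ has characteristic function $\varphi_0(t)=(1-|t|)_+$. For $T>m$, the functions $g_\pm(x)=g_0(x)(1\pm\cos Tx)$ are distinct symmetric densities. The joint characteristic function of the errors in one group is
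$$
\sum_{\sigma\in\{-1,0,1\}^m}\ \prod_{j=1}^m(\pm\tfrac12)^{|\sigma_j|}\varphi_0(t_j-\sigma_jT).
$$
When $\sum_jt_j=0$, a non-zero term has $|T\sum_j\sigma_j|\le m$, and so $\sum_j\sigma_j=0$. It then has an even number of non-zero $\sigma_j$, and the sign disappears. The within-group differences therefore have the same law under $g_+$ and $g_-$.

Now draw the group effects independently and uniformly from $[-B_n,B_n]$. If $B_n$ grows fast enough, the total variation distance between the two laws of $y$ tends to zero. No estimator can therefore be consistent at both, uniformly in $\beta$. ∎
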